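# A Uniform Strong Approximation of the Weighted k-Nearest Neighbor Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez approximated the weighted $k$-nearest neighbor density estimate, at one fixed point, by a normal variable plus a bias term. We show that their expansion holds almost surely and uniformly on compact sets, with an explicit Gaussian field and a remainder of the same order. For regular weights, and in every dimension, such an approximation exists if and only if $k/\log^2 n\to\infty$. For arbitrary weights, $k/\log^3 n\to\infty$ is sufficient, and this condition is necessary for the classical estimate on the line. In the plane, too, the classical estimate requires more neighbors than estimates with regular weights. The approximation extends to the estimate based on the distance to a measure, whose implicit weights turn out to be optimal.

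*Index Terms* — Geometric inference, density estimation, k-nearest neighbor estimate, weighted estimate, strong approximation, Gaussian field, distance to a measure.

*2020 Mathematics Subject Classification*: 62G07, 62G20, 60F17.

## 1 Introduction and motivations

Many procedures in geometric inference read the shape of a distribution from the level sets of a function of the sample. A prominent example is the distance to a measure of Chazal, Cohen-Steiner, and Mérigot [6], which led Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez [3] to a weighted version of the $k$-nearest neighbor density estimate. The main theorem of [3] describes the error of this estimate at a single point. A level set, however, depends on the errors at all points at once, and so calls for an approximation of the whole random field.

The distribution theory of nearest neighbor density estimates is mostly pointwise (Moore and Yackel [19], Bhattacharya and Mack [2]; see Biau and Devroye [4] for a general account). Uniform consistency goes back to Devroye and Wagner [10], and uniform rates are given by Mack [18] and by Zhao and Lai [22]. These results bound the largest error without describing the law of the field. Closer to our purpose, Csörgő and Révész [9] obtained an invariance principle for nearest neighbor density estimates on the real line. Chazal, Fasy, Lecci, Michel, Rinaldo, and Wasserman [7] proved a functional central limit theorem for the distance to a measure with $k/n$ fixed, a regime in which the density is not consistently estimated.

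More is known for kernel estimates, which are linear in the empirical measure. Let $k$ stand for the sample size times the $d$-th power of the bandwidth. For $d\ge2$, Rio [20] couples the normalized kernel process with a Gaussian field, with an error that vanishes when $k/\log^d n\to\infty$. For Lipschitz kernels, Cattaneo and Yu [5] obtain the error $k^{-1/d}\sqrt{\log n}+k^{-1/2}\log n$, which lowers the exponent of the logarithm to $\max(2,d/2)$. Chernozhukov, Chetverikov, and Kato [8] avoid the dependence on the dimension, but approximate only the supremum of the process.

We prove a uniform version of the theorem of [3] under conditions on $k$ that do not depend on the dimension. For regular weights, our condition is necessary and sufficient. The lower bounds apply to every Gaussian field and every coupling, and they reveal an advantage of weighting that cannot be seen at a single point.

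## 2 Connection with Gaussian fields

Let $X_1,X_2,\dots$ be independent observations with distribution $\mu$ and density $f$ on $\mathbb R^d$, and let $\mu_n$ be the empirical measure of the first $n$. We write $\mathcal B(x,r)$ for a closed Euclidean ball, $V_d$ for the volume of $\mathcal B(0,1)$, and $R_j(x)$ for the distance from $x$ to its $j$-th nearest neighbor among $X_1,\dots,X_n$. Fix a probability measure $\nu$ on $[0,1]$ with $\nu(\{0\})=0$, and let $k=k_n$. The estimate of [3] is

$$f_n(x)=\frac{\sum_{j=1}^k p_j\,j}{nV_d\sum_{j=1}^k p_jR_j^d(x)},\qquad p_j=\nu\Big(\Big(\tfrac{j-1}k,\tfrac jk\Big]\Big).$$

The classical estimate corresponds to the Dirac measure $\nu=\delta_1$. Put $w(t)=\nu((t,\infty))$, $\tau=\int t\,\nu(\mathrm dt)$, and

$$v^2=\frac1{\tau^2}\int_0^1w^2(t)\,\mathrm dt,\qquad b=\frac1\tau\int t^{1+2/d}\nu(\mathrm dt),\qquad c(x)=\frac{\Delta f(x)}{2(d+2)V_d^{2/d}}.$$

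Suppose that $f$ is positive and twice differentiable at $x$, that $k\to\infty$, and that $k/n\to0$. Theorem 3.3 of [3] states that, with $N$ standard normal,

$$f_n(x)\overset{\mathcal D}=f(x)+\frac{f(x)v}{\sqrt k}N+\frac{c(x)b}{f^{2/d}(x)}\Big(\frac kn\Big)^{2/d}+\mathrm o_{\mathbb P}\Big(\frac1{\sqrt k}+\Big(\frac kn\Big)^{2/d}\Big).\tag{2.1}$$

From now on, **$K$ is a compact set with nonempty interior, and $f$ is positive and of class $\mathcal C^2$ on a neighborhood of $K$.**

Let $W_n$ be a centered Gaussian process indexed by small balls near $K$, continuous in the center and the radius, with covariance $\mathbb EW_n(B)W_n(B')=n\mu(B\cap B')$. For $x\in K$, $t\in[0,1]$ and large $n$, let $B_{x,t}$ be the ball centered at $x$ with $\mu$-measure $tk/n$. Define

$$N_n(x)=\frac1{v\tau\sqrt k}\int W_n(B_{x,t})\,\nu(\mathrm dt).$$

Each $N_n(x)$ is standard normal, because $\iint\min(s,t)\,\nu(\mathrm ds)\nu(\mathrm dt)=\int w^2$. Our Gaussian model for the estimate is

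$$f_n^\star(x)=f(x)+\frac{f(x)v}{\sqrt k}N_n(x)+\frac{c(x)b}{f^{2/d}(x)}\Big(\frac kn\Big)^{2/d},$$

and the uniform counterpart of (2.1) reads

$$\sup_{x\in K}|f_n(x)-f_n^\star(x)|=\mathrm o\Big(\frac1{\sqrt k}+\Big(\frac kn\Big)^{2/d}\Big).\tag{2.2}$$

Section 3 examines when (2.2) holds, Section 4 treats the distance to a measure, and Section 5 contains the proofs.

## 3 Some uniform asymptotic results

We call $\nu$ *regular* if it has a density $\phi$ with $\int_0^1t\phi^2(t)\,\mathrm dt<\infty$. If $U$ is uniform on $[0,1]$, the law of $U^\alpha$ is regular for every $\alpha>0$. This covers the whole family of weights compared in [3], apart from $\delta_1$. Set $\gamma=1/2$ if $\nu$ is regular and $\gamma=1/4$ otherwise, and let

$$\rho_n=\Big(\frac{\log n}k\Big)^{\gamma}\sqrt{\log n}+\Big(\frac{\log n}k\Big)^{1/(2d)}\log k.$$

**Theorem 3.1** *Assume that $k/\log n\to\infty$ and $k/n\to0$. The observations and the processes $W_n$ can be defined on one probability space so that, almost surely,*

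$$\sup_{x\in K}|f_n(x)-f_n^\star(x)|=\mathcal O\Big(\frac{\rho_n}{\sqrt k}+\sqrt{\frac{\log n}n}\Big)+\mathrm o\Big(\Big(\frac kn\Big)^{2/d}\Big).$$

*In particular, (2.2) holds almost surely if $k/\log^3n\to\infty$, or if $\nu$ is regular and $k/\log^2n\to\infty$.*

Thus, at every level $t$ simultaneously, the set $K\cap\{f_n\ge t\}$ lies between the sets $K\cap\{f_n^\star\ge t\pm\varepsilon_n\}$, where $\varepsilon_n$ has the order of the remainder in (2.1). The choice $k\asymp n^{4/(d+4)}$, which balances bias and variance, is covered for every $\nu$.

The next theorem shows that the logarithmic conditions cannot be avoided by choosing another field. A random field is called *symmetric* if it has the same law as its negative, as every centered Gaussian field does.

**Theorem 3.2** *Assume that $k\to\infty$ and $k/n\to0$. Suppose that (2.2) holds in probability, under some coupling, with the fields $N_n$ replaced by some symmetric continuous random fields on $K$. Then:*

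*(i) whatever $\nu$ and $d$, we have $k/\log^2n\to\infty$;*

*(ii) for the classical estimate, we have $k/\log^3n\to\infty$ if $d=1$, and $k/\log^{7/3}n\to\infty$ if $d=2$.*

Combining the two theorems gives exact thresholds.

**Corollary 3.3** *Assume that $k\to\infty$ and $k/n\to0$. If $\nu$ is regular, then in every dimension a coupling satisfying (2.2) exists if and only if $k/\log^2n\to\infty$. For the classical estimate with $d=1$, such a coupling exists if and only if $k/\log^3n\to\infty$.*

Regular weights therefore attain the smallest threshold available to any $\nu$, whereas the classical estimate does not when $d\le2$. For the classical estimate with $d\ge2$, we do not determine the exact exponent of $\log n$. Our bounds are $7/3$ and $3$ when $d=2$, and $2$ and $3$ when $d\ge3$.

The two parts of Theorem 3.2 have different causes. Part (i) reflects the skewness of point counts. Part (ii) is geometric. Neighbor balls are larger where the estimate is low, so two nearly tangent balls overlap where the estimate is low and are disjoint where it is high. No symmetric field can reproduce this behavior.

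## 4 Illustration: the distance to a measure

The estimate that motivates [3] is built from the squared distance to the empirical measure, $k^{-1}\sum_{j\le k}R_j^2$. It is given by

$$\hat f_n(x)=\frac1{nV_d}\Bigg(\frac{\sum_{j=1}^kj^{2/d}}{\sum_{j=1}^kR_j^2(x)}\Bigg)^{d/2},$$

and it has the form of $f_n$ only when $d=2$. Let $\nu_*$ be the law of $U^{d/2}$, for which

$$v^2=\frac{2(d+2)}{d+4}\qquad\text{and}\qquad b=\frac{d+2}{d+4}.$$

**Proposition 4.1** *If $k/\log^2n\to\infty$ and $k/n\to0$, then $\hat f_n$ satisfies (2.2) almost surely, with the model $f_n^\star$ associated with $\nu_*$. Moreover, $\nu_*$ minimizes $bv^{4/d}$ among all measures $\nu$.*

The optimized mean square error in [3] depends on $\nu$ only through $bv^{4/d}$. The optimality of $\nu_*$ is proved there among the laws of $U^\alpha$, and left open in general. As we shall see, the general case reduces to the variational argument of Epanechnikov [12]. Hence the distance to a measure implicitly uses the best weights in every dimension.

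## 5 Proofs

We write $L=\log n$ and $h=(k/n)^{1/d}$, and take $n$ large. The letter $C$ denotes positive constants that do not depend on $n$. We freely use the Bernstein and Hoeffding inequalities, symmetrization, Gaussian concentration and Dudley's entropy bound (see Giné and Nickl [15]). Couplings with a common marginal are glued by means of regular conditional distributions.

If $M$ is Poisson with mean $m$, Chernoff's bound and the inequality $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ give

$$\mathbb P\big(|\sqrt M-\sqrt m|\ge y\big)\le2e^{-y^2},\qquad y\ge0.\tag{5.1}$$

### 5.1 Three basic lemmas

The first lemma will handle fluctuations at small scales. Like the coupling inequality used by Berthet and Mason [1], it is obtained through Strassen's theorem.

**Lemma 5.1** *Let $Y_1,\dots,Y_m$ be independent centered random vectors in $\mathbb R^p$ with $\|Y_i\|_\infty\le1$. Let $S=\sum_iY_i$, let $G$ be centered Gaussian with the same covariance $\Sigma$, and set $a=\mathbb E\|S\|_\infty+\mathbb E\|G\|_\infty$. For every $t\ge13$, there is a coupling such that*

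$$\mathbb P\big(\|S-G\|_\infty>170a+40t\big)\le e^{-t}.$$

**Proof of Lemma 5.1** Distances refer to $\|\cdot\|_\infty$. Let $\mathcal D=[-1,1]^p$, $\sigma(\theta)=(\theta^T\Sigma\theta)^{1/2}$ and $\mathcal E=\{\Sigma\theta:\sigma(\theta)\le1\}$. The support function of $\mathcal E$ is $\sigma$, and

$$\sigma_*:=\max_{\|\theta\|_1\le1}\sigma(\theta)\le\sqrt{\pi/2}\,\mathbb E\|G\|_\infty\le2a.$$

In particular, $\mathcal E\subset2a\mathcal D$. Put $\delta=34a+8t$ and $\mathcal K_r=r\mathcal E+\delta\mathcal D$. We claim that, for $Z\in\{S,G\}$ and $5\le r\le\sqrt{2t}$,

$$\mathbb P(Z\notin\mathcal K_r)\le e^{-r^2/2}\le\inf_{z\in r\mathcal E}\mathbb P(Z\in z+\delta\mathcal D).\tag{5.2}$$

*The first inequality.* Let $M_s$ be the supremum of $\langle\theta,Z\rangle$ over $\|\theta\|_1\le1$ and $\sigma(\theta)\le s$. Then

$$\mathbb P(M_s>\mathbb EM_s+y)\le\exp\Big(-\frac{y^2}{2s^2+4\mathbb EM_s+3y}\Big),\qquad y>0.$$

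This is Klein and Rio [16, Theorem 1.1(c)] for $S$, and follows from Gaussian concentration for $G$. Since $\mathbb EM_s\le a$, we have $M_s\le2a+s\sqrt{2u}+4u$ with probability at least $1-e^{-u}$.

Take $u=(r+1)^2/2$ and $s_j=j\sigma_*/\lceil r\rceil$. Outside an event of probability $\lceil r\rceil e^{-u}\le e^{-r^2/2}$,

$$\operatorname{dist}(Z,r\mathcal E)=\max_{\|\theta\|_1\le1}\big(\langle\theta,Z\rangle-r\sigma(\theta)\big)\le\max_{1\le j\le\lceil r\rceil}(M_{s_j}-rs_{j-1})\le2a+2\sigma_*+3r^2\le\delta.$$

*The second inequality.* Let $z'=\Sigma\theta$ with $\sigma(\theta)\le s$. Set

$$\xi_i=\langle\theta,Y_i\rangle,\qquad\psi_i=\frac{\xi_i}{1+4|\xi_i|},\qquad\eta_i=\psi_i-\mathbb E\psi_i.$$

Then $\sum_i\mathbb E\xi_i^2\le s^2$, $|\eta_i|\le1/2$, $|\psi_i-\xi_i|\le4\xi_i^2$ and $\psi_i^2+8|\psi_i|^3\le\xi_i^2$. Let $\mathbb Q$ have density $e^\Lambda=\prod_i(1+\eta_i)$. For $|x|\le1/2$, we have $(1+x)\log(1+x)\le x+x^2/2+|x|^3/3$ and $|\log(1+x)|\le2|x|$. Therefore

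$$\mathbb E_{\mathbb Q}\Lambda\le\sum_i\Big(\frac12\mathbb E\psi_i^2+\frac83\mathbb E|\psi_i|^3\Big)\le\frac{s^2}2,\qquad\operatorname{Var}_{\mathbb Q}\Lambda\le6s^2.$$

Moreover, $\mathbb E_{\mathbb Q}S=\sum_i\mathbb E\psi_iY_i$ is within $4s^2$ of $z'=\sum_i\mathbb E\xi_iY_i$. With independent random signs $\epsilon_i$,

$$\mathbb E_{\mathbb Q}\|S-\mathbb E_{\mathbb Q}S\|_\infty\le2\,\mathbb E_{\mathbb Q}\Big\|\sum_i\epsilon_iY_i\Big\|_\infty\le3\,\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|_\infty\le6a.$$

For the middle step, write the law of $Y_i$ as a mixture giving weight $2/3$ to its law under $\mathbb Q$. Jensen's inequality allows us first to discard the terms drawn from the other component, and then to replace the mixture indicators by $2/3$.

By the Markov and Chebyshev inequalities, with $\mathbb Q$-probability at least $1/2$, both $\|S-z'\|_\infty\le24a+4s^2$ and $\Lambda\le s^2/2+5s$. Hence

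$$\mathbb P\big(\|S-z'\|_\infty\le24a+4s^2\big)\ge\tfrac12e^{-s^2/2-5s}\ge e^{-(s+5)^2/2}.$$

The same holds for $G$, taking for $\mathbb Q$ the shift by $z'$. Given $z\in r\mathcal E$, choose $s=r-5$ and $z'=sz/r$. Since $\|z-z'\|_\infty\le10a$, this proves (5.2).

*The coupling.* Let $(Z,Z')$ be $(S,G)$ or $(G,S)$, and let $F$ be a closed set disjoint from $\mathcal K_5$. Then

$$\mathbb P(Z\in F)\le\mathbb P(Z'\in F+2\delta\mathcal D)+e^{-t}.\tag{5.3}$$

This is immediate from (5.2) if $F$ misses $\mathcal K_{\sqrt{2t}}$. Otherwise, let $r>5$ be the smallest number for which $F$ meets $\mathcal K_r$. Applying (5.2) at radii increasing to $r$ gives $\mathbb P(Z\in F)\le e^{-r^2/2}$. On the other hand, $F+2\delta\mathcal D$ contains $z+\delta\mathcal D$ for some $z\in r\mathcal E$, and (5.3) follows.

Now let $F$ be a closed set that meets $\mathcal K_5$. As $\mathcal K_5\subset2\delta\mathcal D$, the set $F'=\{\operatorname{dist}(\cdot,F)\ge5\delta\}$ misses $\mathcal K_5$. By (5.3), $\mathbb P(G\in F')\le\mathbb P(S\notin F)+e^{-t}$. Thus, for every closed set $F$,

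$$\mathbb P(S\in F)\le\mathbb P(G\in F+5\delta\mathcal D)+e^{-t}.$$

By Strassen's theorem (Dudley [11, Theorem 11.6.2]), this yields a coupling with $\mathbb P(\|S-G\|_\infty>5\delta)\le e^{-t}$. ■

We turn to the counts in balls. If $B$ and $B'$ have radii $r,r'=\mathcal O(h)$ and centers $x,x'$ within $\mathcal O(h)$ of $K$, then

$$n\mu(B\triangle B')\le C\,(k/h)\,(\|x-x'\|+|r-r'|).\tag{5.4}$$

Since $k/h\le n$, Dudley's bound and Gaussian concentration show that, outside an event of probability $\mathcal O(n^{-2})$, all such balls satisfy

$$|W_n(B)-W_n(B')|\le1\quad\text{whenever}\quad\|x-x'\|+|r-r'|\le3n^{-3}.\tag{5.5}$$

Let $K_n\subset K$ be an $n^{-3}$-net of $K$ with $\mathcal O(n^{3d})$ points.

**Lemma 5.2** *Assume that $k/L\to\infty$ and $k/n\to0$, and fix $A>0$. There is a coupling such that, outside an event of probability $\mathcal O(n^{-2})$, all balls $B$ centered in $K$ with radius at most $Ah$ satisfy*

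$$|n\mu_n(B)-n\mu(B)-W_n(B)|\le C\Big(\sqrt k\,(L/k)^{1/(2d)}\log k+L+k\sqrt{L/n}\Big).$$

**Proof of Lemma 5.2** By (5.4), (5.5) and the monotonicity of counts, it suffices to treat the $\mathcal O(n^{3d+3})$ balls centered in $K_n$ whose radii are multiples of $n^{-3}$ not exceeding $(A+1)h$. In this proof, "with high probability" means outside an event of probability $\mathcal O(n^{-3d-6})$. We first replace the sample by a Poisson process $\Pi$ of intensity $n\mu$.

Tile the space by cubes of side $h$, called blocks. Only $\mathcal O(n)$ blocks matter, and each ball meets a bounded number of them. The construction is carried out independently in each block, so we fix a block $Q$.

Divide $Q$ into $q^d$ equal cubic cells $I$, where $q=\lceil(k/L)^{1/d}\rceil$. Put

$$m_I=n\mu(I)\asymp L,\qquad M_I=\Pi(I),\qquad\pi_I=\mu(\cdot\mid I),\qquad\kappa=q^{d-1}L\le Ck(L/k)^{1/d}.$$

The boundary of a ball meets at most $Cq^{d-1}$ cells. Following Rio [20], we separate a piecewise constant part from a remainder:

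$$\Pi(B\cap Q)-n\mu(B\cap Q)=\sum_I\pi_I(B)(M_I-m_I)+S(B),\qquad S(B)=\sum_I\sum_{X\in\Pi\cap I}\big(\mathbf 1_B(X)-\pi_I(B)\big).$$

Let $\Gamma_I$ be centered normal with variance $m_I$, and let $\beta_I$ be a centered Gaussian vector with covariance $\pi_I(B\cap B')-\pi_I(B)\pi_I(B')$. If all these are independent, then

$$W_Q(B)=\sum_I\pi_I(B)\Gamma_I+\sum_I\sqrt{m_I}\,\beta_I(B)$$

has covariance $n\mu(B\cap B'\cap Q)$. We shall take $W_n=\sum_QW_Q$.

*The piecewise constant part.* We use the theorem of Komlós, Major, and Tusnády [17] in the following form (Ethier and Kurtz [14, Section 7.5]). For $T\ge2$, a standard Poisson process $P$ and a Brownian motion $W$ can be coupled so that

$$\mathbb P\Big(\sup_{s\le T}|P(s)-s-W(s)|>C(\log T+y)\Big)\le Ce^{-y},\qquad y\ge0.$$

Group the cells into $q^{d-1}$ parallel columns. Independently in each column, define $(M_I,\Gamma_I)$ as the increments of $(P,W)$ over consecutive intervals of lengths $m_I$. Here $T\le Ck$.

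Along a column, the sequence $\pi_I(B)$ has total variation at most $C$. Indeed, for a constant density it is, by convexity of $B$, an average of unimodal sequences with values in $[0,1]$. Since $f$ is Lipschitz and bounded below, each of the $q$ terms differs from that case by $\mathcal O(h/q)$.

By summation by parts, the contribution of a column to $\sum_I\pi_I(B)(M_I-m_I-\Gamma_I)$ is a variable bounded by $C\log k$ plus a variable with tail at most $Ce^{-y/C}$. The contributions are independent and centered. Applying Hoeffding's inequality to the first parts and Bernstein's to the second, after centering, we get, with high probability,

$$\Big|\sum_I\pi_I(B)(M_I-m_I-\Gamma_I)\Big|\le C(\sqrt\kappa\log k+L).$$

*The remainder.* Condition on all the pairs $(M_I,\Gamma_I)$. Then $S$ is a sum of independent centered vectors bounded by $1$, with the same covariance as $G=\sum_I\sqrt{M_I}\beta_I$. Couple the locations of the points with the vectors $\beta_I$ by Lemma 5.1, with $t=(3d+6)L$. The conditional law of the $\beta_I$ is fixed, so they are independent of the pairs $(M_I,\Gamma_I)$, as required.

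With high probability, $\max_IM_I\le CL$. On this event, each $S(B)$ has conditional variance at most $C\kappa$, and $\sum_IM_I\pi_I\le Cn\mu$. By (5.4), the balls meeting $Q$ are covered by $Ck^{d+1}$ brackets $B^-\subset B\subset B^+$ with $n\mu(B^+\setminus B^-)\le C$, where $B^\pm$ are balls or empty. Apply Bernstein's inequality to the variables $S(B^\pm)$, and Dudley's bound with (5.4) to $G$. This gives $a\le C(\sqrt{\kappa\log k}+\log k)$ in Lemma 5.1. Consequently, with high probability,

$$\|S-G\|_\infty\le C\big(\sqrt{\kappa\log k}+L\big).$$

It remains to replace $\sqrt{M_I}$ by $\sqrt{m_I}$ in $G(B)$. The resulting error is conditionally centered normal, with variance at most $\sum(\sqrt{M_I}-\sqrt{m_I})^2$, the sum being over cells that meet $\partial B$. By (5.1) and independence, this sum is at most $C(q^{d-1}+L)$ with high probability. The error is therefore at most $C(\sqrt\kappa+L)$ with high probability. Summing over blocks proves the bound for $\Pi$.

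*Return to the sample.* Realize $\Pi$ as $\{X_1,\dots,X_M\}$, where $M$ is an independent Poisson variable of mean $n$. With high probability, $|M-n|\le C\sqrt{nL}$. Since $\mu(B)\le Ck/n$, Bernstein's inequality shows that, with high probability, $B$ contains at most $C(k\sqrt{L/n}+L)$ of the points $X_i$ with $|i-n|\le C\sqrt{nL}$. ■

The third lemma linearizes the estimate. It is the only place where the regularity of $\nu$ is used.

**Lemma 5.3** *Let $P$ be a standard Poisson process with arrival times $T_j$, and set $D=\sum_{j\le k}p_j(j-T_j)$. There is a constant $C$, depending only on $\nu$, such that for $k\ge3$ and $\log k\le u\le k/C$, with probability at least $1-e^{-u}$,*

$$|T_j-j|\le C(\sqrt{ju}+u)\ \text{ for all }j\le k,\qquad\Big|D-\int(P(kt)-kt)\,\nu(\mathrm dt)\Big|\le C\sqrt{ku}\,\Big(\frac uk\Big)^\gamma.$$

**Proof of Lemma 5.3** By (5.1) at integer times and monotonicity, with probability at least $1-e^{-u}/2$,

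$$\sup_{s\le2k}\big|\sqrt{P(s)}-\sqrt s\big|\le C_0\sqrt u,$$

where $C_0$ is an absolute constant. On this event $T_k\le2k$, and the first assertion follows by taking $s=T_j$. Since $\sum_{j>i}p_j=w(i/k)$, we also have

$$\sum_jp_jT_j=\int_0^{2k}w\big(P(s-)/k\big)\,\mathrm ds,\qquad\sum_jp_j\,j=\int_0^{2k}w\big(P(s-)/k\big)\,\mathrm dP(s).$$

Hence, almost surely on this event,

$$D-\int(P(kt)-kt)\,\nu(\mathrm dt)=\int_0^{2k}\Big[w\big(P(s-)/k\big)-w(s/k)\Big]\big(\mathrm dP(s)-\mathrm ds\big).$$

The right-hand side is the terminal value $\mathcal M$ of a martingale with jumps bounded by $1$. Let $\eta=C_0\sqrt{u/k}\le1$ and $J_t=\{s\ge0:|\sqrt s-\sqrt t|\le\eta\}$. On the same event, the predictable variation satisfies $\langle\mathcal M\rangle\le k\int_0^\infty\nu(J_t)^2\,\mathrm dt$.

For any $\nu$, Fubini's theorem gives

$$\int_0^\infty\nu(J_t)^2\,\mathrm dt\le\int|J_s|\,\nu(\mathrm ds)\le4\eta.$$

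Suppose that $\nu$ is regular. If $t>4\eta^2$ and $s\in J_t$, then $|J_t|\le8\eta\sqrt s$ and $|J_s|=4\eta\sqrt s$. The Cauchy–Schwarz inequality and Fubini's theorem now give

$$\int_0^\infty\nu(J_t)^2\,\mathrm dt\le4\eta^2+32\eta^2\int_0^1s\phi^2(s)\,\mathrm ds.$$

In both cases, $\langle\mathcal M\rangle\le V:=Ck(u/k)^{2\gamma}$. We conclude with the martingale Bernstein inequality (van de Geer [21, Lemma 2.1]),

$$\mathbb P\big(|\mathcal M|\ge y,\ \langle\mathcal M\rangle\le V\big)\le2\exp\Big(-\frac{y^2}{2(V+y)}\Big),$$

applied with $y=C(\sqrt{Vu}+u)$. ■

### 5.2 Proof of Theorem 3.1

Let $T_j(x)=n\mu(\mathcal B(x,R_j(x)))$ and $D(x)=\sum_jp_j(j-T_j(x))$. For fixed $x$, the $T_j(x)$ are uniform order statistics on $[0,n]$. They are thus distributed as the arrival times of $P$ given $P(n)=n$, an event of probability at least $1/(3\sqrt n)$. In this identification, $P(kt)$ corresponds to $n\mu_n(B_{x,t})$.

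Apply Lemma 5.3 with $u=(3d+3)L$ at each point of $K_n$, and then Lemma 5.2. Outside an event of probability $\mathcal O(n^{-2})$, uniformly in $x\in K_n$ and $j\le k$,

$$|T_j(x)-j|\le C(\sqrt{jL}+L),\qquad D(x)=v\tau\sqrt k\,N_n(x)+\mathcal O\big(\sqrt k\rho_n+k\sqrt{L/n}\big).\tag{5.6}$$

Both $R_j(x)$ and the radius of $B_{x,t}$ are $1$-Lipschitz in $x$. Hence (5.4) and (5.5) extend (5.6) to all $x\in K$. Generate each $W_n$ from its conditional law given $X_1,\dots,X_n$. By the Borel–Cantelli lemma, (5.6) then holds almost surely for all large $n$.

The bias is computed as in [3]. With $y=f(x)V_dr^d$, Taylor's formula gives, uniformly on $K$ as $r\to0$,

$$\mu(\mathcal B(x,r))=y+\frac{c(x)}{f^{1+2/d}(x)}\,y^{1+2/d}+\mathrm o(y^{1+2/d}).$$

Inverting, and dropping the argument $x$, we get

$$\tilde T_j:=nfV_dR_j^d=T_j\Big(1-\frac c{f^{1+2/d}}\Big(\frac{T_j}n\Big)^{2/d}+\mathrm o(h^2)\Big).\tag{5.7}$$

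We have $\sum_jp_jj=\tau k+\mathcal O(1)$. By (5.6), $D=\mathcal O(\sqrt{kL})$ and $\sum_jp_j(T_j/k)^{1+2/d}\to\tau b$ uniformly on $K$. Therefore

$$\frac{f_n}f=\frac{\sum_jp_jj}{\sum_jp_j\tilde T_j}=1+\frac D{\tau k}+\frac{cb}{f^{1+2/d}}h^2+\mathcal O\Big(\frac Lk\Big)+\mathrm o(h^2).$$

Since $L/k\le\rho_n/\sqrt k$, the first assertion follows from (5.6). For the second, note that $\rho_n\to0$ under either condition, and that $k^{-1/2}+h^2\ge n^{-2/(d+4)}\ge n^{-2/5}$. ■

### 5.3 Proof of Theorem 3.2

We argue by contradiction along a subsequence, on which $k\le CL^3$ in all cases. In the spirit of Erdős and Rényi [13], we look for a rare configuration among many independent regions.

**Reduction to a homogeneous process.** Let $x_0$ be an interior point of $K$, and let $Q_n$ be the cube centered at $x_0$ with volume $n^{-(d+1)/(d+2)}$. On $Q_n$, the total variation distance between the sample and a Poisson process of intensity $nf(x_0)$ is at most

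$$n\mu(Q_n)^2+n\int_{Q_n}|f-f(x_0)|\longrightarrow0.$$

Let $\lambda$ be Lebesgue measure divided by $V_d$. After rescaling, we may thus work with a Poisson process $\Pi$ of intensity $k\lambda$ on $\mathbb R^d$. The field $\sqrt k(f_n/f(x_0)-1)$ becomes

$$Z(x)=\sqrt k\,\Bigg(\frac{\sum_jp_jj/k}{\sum_jp_jR_j^d(x)}-1\Bigg).$$

Let $\ell\to\infty$ with $\ell=\mathrm o(k)$ and $\ell\le L/(d+3)$. The rescaled cube contains $\lceil e^\ell\rceil$ points, called *sites*, separated from one another and from the boundary by any prescribed constant. With probability tending to one, every site has at least $k$ points of $\Pi$ within distance $2$. On this event, $Z$ near a site is determined by $\Pi$ in a bounded neighborhood of that site. We may therefore ignore the boundary of the cube, and treat the fields near different sites as independent copies.

Since $\sqrt k\operatorname{diam}Q_n\to0$ and $\sqrt kh^2\to0$, the hypothesis implies that $Z$ is uniformly within $\mathrm o_{\mathbb P}(1)$ of a symmetric field $F$ near the sites. For any functional $\Psi$, the variable $\Psi(F)-\Psi(-F)$ is symmetric. To reach a contradiction, it suffices to find functionals $\Psi$ of the field near the sites, with bounded Lipschitz constants for the supremum norm, and a constant $\eta_0>0$ such that

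$$\mathbb P\big(\Psi(Z)-\Psi(-Z)\ge\eta_0\big)\to1.\tag{5.8}$$

**Proof of (i).** Suppose that $k\le CL^2$, and take $\ell=\theta\sqrt k$ with $\theta>0$ small. Fix a large integer $m$. Let $\chi$ give mass $k^{-d}/V_d$ to each point of $k^{-1}\mathbb Z^d\cap[0,m)^d$, and set

$$\Psi(F)=\max_y\int F(y+x)\,\chi(\mathrm dx),$$

the maximum being over the sites. Then $\Psi(Z)-\Psi(-Z)$ is the sum of the largest and the smallest of $\lceil e^\ell\rceil$ independent copies of $\xi=\int Z\,\mathrm d\chi$. Define

$$g(x)=\frac1\tau\int\chi\big(\mathcal B(x,t^{1/d})\big)\,\nu(\mathrm dt).$$

Balls of radius at most $2$ satisfy $\chi(B)=\lambda(B\cap[0,m)^d)+\mathcal O(1/k)$. Thus $0\le g\le2$, and $g$ vanishes beyond distance $1$ from the cube $[0,m)^d$. Moreover, $g=1+\mathcal O(1/k)$ at the points of this cube lying at distance at least $2$ from its boundary.

*Linearization under a tilted law.* For $|\varepsilon|\asymp k^{-1/4}$, let $\mathbb P_\varepsilon$ be the law under which $\Pi$ has intensity $ke^{\varepsilon g}\lambda$. Put $\tilde\Pi=\Pi-ke^{\varepsilon g}\lambda$ and $Y=k^{-1/2}\int g\,\mathrm d\tilde\Pi$. Then

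$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P_\varepsilon}=e^{-H(\varepsilon)-\varepsilon\sqrt kY},\qquad H(\varepsilon)=k\int\big(\varepsilon ge^{\varepsilon g}-e^{\varepsilon g}+1\big)\,\mathrm d\lambda.$$

Let $\varphi_x$ be the inverse of $t\mapsto\int_{\mathcal B(x,t^{1/d})}e^{\varepsilon g}\,\mathrm d\lambda$, and let $A_x=\tau/\int\varphi_x\,\mathrm d\nu-1$. We claim that, for $\log k\le u\le k^{3/4}$,

$$\xi=\psi(\varepsilon)+Y+\zeta,\qquad\psi(\varepsilon)=\sqrt k\int A_x\,\chi(\mathrm dx),\qquad\mathbb P_\varepsilon\big(|\zeta|>Ck^{-1/4}u^{3/4}\big)\le e^{-u}.\tag{5.9}$$

Under $\mathbb P_\varepsilon$, we have $R_j^d(x)=\varphi_x(T_j/k)$ for standard Poisson arrival times $T_j$. The function $\varphi_x(t)-t$ is $C|\varepsilon|$-Lipschitz. Apply Lemma 5.3, with $(d+2)u$ in place of $u$, at the $\mathcal O(k^d)$ atoms of $\chi$. With probability at least $1-e^{-u}/2$, at all of them,

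$$\sum_jp_jR_j^d(x)=\int\varphi_x\,\mathrm d\nu-\frac Dk+\mathcal O\big(|\varepsilon|\sqrt{u/k}\big),$$

and hence

$$Z(x)=\sqrt kA_x+\frac1{\tau\sqrt k}\int\tilde\Pi\big(\mathcal B(x,\varphi_x(t)^{1/d})\big)\,\nu(\mathrm dt)+\mathcal O(k^{-1/4}u^{3/4}).$$

Integrating the middle term against $\chi$ gives $k^{-1/2}\int g_\varepsilon\,\mathrm d\tilde\Pi$, for a deterministic function $g_\varepsilon$ with bounded support. Since $|\varphi_x(t)-t|\le C|\varepsilon|$, the estimate for $\chi(B)$ shows that $\sup|g_\varepsilon-g|\le C|\varepsilon|$. Bernstein's inequality for $g_\varepsilon-g$ completes the proof of (5.9).

*The asymmetry.* In this paragraph, the constants in $\mathcal O$ do not depend on $m$, and $n$ is large given $m$. We have $\varphi_x(t)=t-\varepsilon\int_{\mathcal B(x,t^{1/d})}g\,\mathrm d\lambda+\mathcal O(\varepsilon^2)$, so that

$$A_x=\frac\varepsilon\tau\int\!\!\int_{\mathcal B(x,t^{1/d})}g\,\mathrm d\lambda\,\nu(\mathrm dt)+\mathcal O(\varepsilon^2).$$

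The $\chi$-integral of the first term is $\varepsilon G$, where $G=\int g^2\,\mathrm d\lambda$. At the atoms lying at distance at least $4$ from the boundary of the cube, $A_x=e^\varepsilon-1+\mathcal O(|\varepsilon|/k)$, and the remainder above is $\varepsilon^2/2+\mathrm o(\varepsilon^2)$. Finally, $G$, $\int g^3\,\mathrm d\lambda$ and the mass of $\chi$ all equal $m^d/V_d+\mathcal O(m^{d-1})$. It follows that

$$\psi(\varepsilon)=\sqrt k\,G\Big(\varepsilon+\big(\tfrac12+\mathcal O(\tfrac1m)\big)\varepsilon^2\Big),\qquad H(\varepsilon)=kG\Big(\tfrac12\varepsilon^2+\big(\tfrac13+\mathcal O(\tfrac1m)\big)\varepsilon^3\Big).$$

With $\varepsilon_0=\sqrt{2\ell/(kG)}$, the equation $H(\varepsilon)=\ell$ has roots $\varepsilon_\pm=\pm\varepsilon_0-(\frac13+\mathcal O(\frac1m))\varepsilon_0^2$. If $m$ is large enough,

$$\psi(\varepsilon_+)+\psi(\varepsilon_-)=2\theta\big(\tfrac13+\mathcal O(\tfrac1m)\big)\ge\theta/2.\tag{5.10}$$

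*The two extremes.* Let $\eta=\theta/16$ and $a_\pm=|\varepsilon_\pm|\sqrt k\asymp k^{1/4}$. First,

$$e^\ell\,\mathbb P\big(\xi\ge\psi(\varepsilon_+)-3\eta\big)\ge e^{a_+\eta}\,\mathbb P_{\varepsilon_+}\big(-2\eta\le Y\le-\eta,\ |\zeta|\le\eta\big)\to\infty,$$

because, under $\mathbb P_{\varepsilon_+}$, the variable $Y$ has a nondegenerate normal limit and $\zeta\to0$ in probability.

Next, let $E$ be the event on which $|\zeta|$ obeys the bound in (5.9) with $u=k^{3/4}$. Then

$$e^\ell\,\mathbb P\big(\xi\le\psi(\varepsilon_-)-\eta\big)\le e^{-a_-\eta}\,\mathbb E_{\varepsilon_-}\big[e^{a_-|\zeta|}\mathbf 1_E\big]+\Big(\mathbb E_{\varepsilon_-}\big[e^{2a_-Y}\big]\,\mathbb P_{\varepsilon_-}(E^c)\Big)^{1/2}.$$

By (5.9), $a_-|\zeta|$ exceeds $Cu^{3/4}$ with probability at most $e^{-u}$. Summing over $u$ shows that the first expectation is $\mathcal O(k)$. The second expectation is at most $e^{C\sqrt k}$, while $\mathbb P_{\varepsilon_-}(E^c)\le e^{-k^{3/4}}$. The right-hand side therefore tends to zero.

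With probability tending to one, the largest copy of $\xi$ is at least $\psi(\varepsilon_+)-3\eta$ and the smallest is at least $\psi(\varepsilon_-)-\eta$. By (5.10), relation (5.8) holds with $\eta_0=\theta/4$.

**Proof of (ii).** Let $\nu=\delta_1$ and $d\in\{1,2\}$, and suppose that $k\le CL^{(d+5)/(d+1)}$. For small constants $\theta,\vartheta>0$, set

$$\ell=\theta k^{\frac{d+1}{d+5}},\qquad\varepsilon=\vartheta\sqrt{\ell/k},\qquad\omega=\varepsilon^{\frac{d+1}2},\qquad r_\pm=(1\pm\varepsilon)^{1/d},\qquad z=\varepsilon\sqrt k.$$

Then $\ell\omega$ is a positive constant, and $\ell/\sqrt k=\mathcal O(k^{-1/14})$.

*Freezing the radius.* Let $S_r(x)=k^{-1/2}\big(\Pi(\mathcal B(x,r))-kr^d\big)$. Apply Bernstein's inequality to balls and annuli whose centers and radii lie on a grid of mesh $1/k$, and bracket the others. With probability tending to one,

$$|S_r(x)-S_{r'}(x)|\le C\big(\sqrt{|r-r'|\,\ell}+\ell/\sqrt k\big)$$

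for all $r,r'\in[0,2]$ and all $x$ within distance $2$ of a site. The count $\Pi(\mathcal B(x,r))$ reaches $k$ at $r=R_k(x)$. Hence $R_k^d=1+\mathcal O(\sqrt{\ell/k})$ and

$$Z=\sqrt k(1-R_k^d)+\mathcal O(\ell/\sqrt k)=S_{R_k}+\mathcal O(\ell/\sqrt k).$$

Comparing the radii $R_k$ and $r_\pm$, we find that $|Z-S_{r_\pm}|\le C(|Z\pm z|\,\ell/\sqrt k)^{1/2}+C\ell/\sqrt k$. Consequently, uniformly in such $x$,

$$\min\big(|Z(x)\pm z|,\ |S_{r_\pm}(x)\pm z|\big)\le\log^2k\quad\Longrightarrow\quad Z(x)=S_{r_\pm}(x)+\mathrm o(1).\tag{5.11}$$

*A test measure.* Let $\chi_s$ be the Dirac measure at $s$ if $d=1$, and the uniform law on the segment $\{s\}\times[0,\sqrt\varepsilon]$ if $d=2$. (The latter scaling is that of Knapp's example in harmonic analysis.) Define

$$\chi=\sum_{e=\pm1}\big(\chi_e-2\chi_{e(1+4\varepsilon)}+\chi_{e(1+8\varepsilon)}\big),\qquad g_\pm(x)=\chi(\mathcal B(x,r_\pm)).$$

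With $\Gamma_r(x)=\lambda(\mathcal B(0,r)\cap\mathcal B(x,r))$, the variance of $\int S_{r_\pm}\,\mathrm d\chi$ is

$$s_\pm^2=\int g_\pm^2\,\mathrm d\lambda=\iint\Gamma_{r_\pm}(x-x')\,\chi(\mathrm dx)\chi(\mathrm dx').$$

We claim that, for an absolute constant $\beta\in(0,1)$,

$$s_+^2\asymp\omega,\qquad s_-\le\beta^2s_+,\qquad\sup_{x\in\operatorname{supp}\chi}\Big|\int_{\mathcal B(x,r_+)}g_+\,\mathrm d\lambda\Big|\le C\omega\log k.\tag{5.12}$$

Consider first pairs $x,x'$ in opposite halves of $\chi$. Their balls of radius $r_-$ are disjoint. Since $\varepsilon/3\le r_+-1\le\varepsilon$, their balls of radius $r_+$ meet only when both points belong to the innermost rows $s=\pm1$. In that case $2r_+-\|x-x'\|\asymp\varepsilon$, and the intersection has measure of order $\omega$. These pairs contribute nothing to $s_-^2$, and a positive amount of order $\omega$ to $s_+^2$.

Consider next pairs in the same half. For small $x$, $V_d\Gamma_r(x)$ equals $2r-|x|$ if $d=1$, and $\pi r^2-\int_0^{\|x\|}\sqrt{4r^2-t^2}\,\mathrm dt$ if $d=2$. Take the $j$-th difference of $\Gamma_r$ or of $\partial_r\Gamma_r$ in the first coordinate, with step $4\varepsilon$. If $d=1$, it is $\mathcal O(\varepsilon)=\mathcal O(\omega)$. If $d=2$, derivatives of order $j$ are $\mathcal O(\|x\|^{1-j})$, so the difference is

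$$\mathcal O\big(\min(\varepsilon,\ \varepsilon^j|x_2|^{1-j})\big).$$

It is to be averaged over $|x_2|\le\sqrt\varepsilon$ against a density bounded by $\varepsilon^{-1/2}$. The average is $\mathcal O(\omega)$ for $j=4$ and $\mathcal O(\omega\log k)$ for $j=2$.

The case $j=4$ shows that the contributions of these pairs to $s_+^2$ and $s_-^2$ are $\mathcal O(\omega)$, and that they differ by $\mathcal O(\varepsilon\omega)$. This proves the first two assertions of (5.12). The integral in the third equals $\int\Gamma_{r_+}(x-x')\,\chi(\mathrm dx')$, so it is bounded by the case $j=2$ and the preceding estimate for opposite halves.

*The functional.* Set

$$\Psi(F)=\max_y\ \min\Big\{\int F(y+x)\,\chi(\mathrm dx),\ \ \log^2k-\sup_{x\in\operatorname{supp}\chi}|F(y+x)+z|\Big\},$$

the maximum being over the sites. This functional is $8$-Lipschitz.

For $F=-Z$, consider a site at which the second entry is nonnegative. By (5.11), the first entry is then $-\int S_{r_-}(y+x)\,\chi(\mathrm dx)+\mathrm o(1)$. Bernstein's inequality bounds this by $s_-\sqrt{2u}+Cu/\sqrt k+\mathrm o(1)$ outside an event of probability $e^{-u}$. Taking $u=\ell+\sqrt\ell$ and a union bound, we get, with probability tending to one,

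$$\Psi(-Z)\le\beta^2s_+\sqrt{2\ell}+\mathrm o(1).\tag{5.13}$$

To bound $\Psi(Z)$ from below, let $\mathbb Q$ be the law under which $\Pi$ has intensity $k(1+\varrho)\lambda$, where

$$\varrho=-\frac\varepsilon{1+\varepsilon}\mathbf 1_{\mathcal B(0,4)}+\frac{\beta\sqrt{2\ell}}{s_+\sqrt k}\,g_+.$$

We have $\sup|\varrho|\to0$ and $\int g_+\,\mathrm d\lambda=0$. Under $\mathbb Q$, the log-likelihood ratio $\log(\mathrm d\mathbb Q/\mathrm d\mathbb P)$ therefore has variance $\mathcal O(\ell)$ and mean

$$(1+\mathrm o(1))\,\frac k2\int\varrho^2\,\mathrm d\lambda=(\alpha+\mathrm o(1))\,\ell,\qquad\alpha=\beta^2+\frac{4^d\vartheta^2}2.$$

Choose $\vartheta$ so small that $\alpha<1$.

By (5.12), $\mathbb E_{\mathbb Q}S_{r_+}(x)=-z+\mathcal O(\log k)$ on $\operatorname{supp}\chi$. By Bernstein's inequality and bracketing, the deviations from this mean are uniformly $\mathcal O(\sqrt{\log k})$ with $\mathbb Q$-probability tending to one. Also, under $\mathbb Q$, the variable $\int S_{r_+}\,\mathrm d\chi$ has mean $\beta s_+\sqrt{2\ell}$ and variance at most $2s_+^2$. Hence the event

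$$\sup_{\operatorname{supp}\chi}|S_{r_+}+z|\le\tfrac12\log^2k,\qquad\int S_{r_+}\,\mathrm d\chi\ge\beta s_+\sqrt{2\ell}-\sqrt{s_+}$$

has $\mathbb Q$-probability tending to one, and thus $\mathbb P$-probability at least $e^{-(\alpha+\mathrm o(1))\ell}$.

The translates of this event to the $\lceil e^\ell\rceil$ sites are independent, so one of them occurs with probability tending to one. By (5.11), we then have $\Psi(Z)\ge\beta s_+\sqrt{2\ell}-\mathrm o(1)$. Since $s_+\sqrt\ell\asymp1$, comparison with (5.13) gives (5.8). ■

### 5.4 Proof of Proposition 4.1

Let $\beta=2/d$, and let $f_n$ be the estimate with weights $\nu_*$. Then $\tau=\beta/(1+\beta)$ and

$$k^\beta p_j=j^\beta-(j-1)^\beta=\beta j^{\beta-1}+\mathcal O(j^{\beta-2}).$$

By (5.6) and (5.7), the differences $e_j=\tilde T_j-j$ satisfy $|e_j|\le C(\sqrt{jL}+L+jh^2)$, uniformly on $K$. For a large constant $C'$ and $j\ge C'L$, we have $|e_j|\le j/2$, and Taylor's formula gives

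$$\tilde T_j^\beta-j^\beta-k^\beta p_je_j=\mathcal O\big(j^{\beta-1}L+j^\beta h^4\big).$$

The sum of the left-hand sides over $j<C'L$ is $\mathcal O(L^{1+\beta})$. Therefore

$$\Big(\frac f{\hat f_n}\Big)^\beta=\frac{\sum_j\tilde T_j^\beta}{\sum_jj^\beta}=1+\beta\Big(\frac f{f_n}-1\Big)+\mathcal O\Big(\frac Lk+h^4\Big).$$

Since $f/f_n-1=\mathcal O(\sqrt{L/k}+h^2)$, we obtain $\sup_K|\hat f_n-f_n|=\mathcal O(L/k+h^4)$ almost surely. The measure $\nu_*$ is regular, so the first assertion follows from Theorem 3.1.

For an arbitrary $\nu$, the function $g=w/\tau$ is a probability density on $[0,\infty)$, and

$$bv^{4/d}=(1+\beta)\Big(\int t^\beta g(t)\,\mathrm dt\Big)\Big(\int g^2(t)\,\mathrm dt\Big)^\beta.$$

The measure $\nu_*$ corresponds to $g_*(t)=a(1-t^\beta)_+$, with $a=(1+\beta)/\beta$. The displayed expression is unchanged when $g(t)$ is replaced by $sg(st)$, so we may assume that $\int t^\beta g=\int t^\beta g_*$. Then $\int(1-t^\beta)(g-g_*)=0$, and

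$$\int g^2-\int g_*^2\ge2\int g_*(g-g_*)=2a\int_1^\infty(t^\beta-1)g(t)\,\mathrm dt\ge0.$$

This proves the second assertion. ■

## References

[1] P. Berthet and D.M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series*, 51:155–172, 2006.

[2] P.K. Bhattacharya and Y.P. Mack. Weak convergence of k-NN density and regression estimators with varying k and applications. *The Annals of Statistics*, 15:976–994, 1987.

[3] G. Biau, F. Chazal, D. Cohen-Steiner, L. Devroye, and C. Rodríguez. A weighted k-nearest neighbor density estimate for geometric inference. *Electronic Journal of Statistics*, 5:204–237, 2011.

[4] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, Cham, 2015.

[5] M.D. Cattaneo and R. Yu. *Strong approximations for empirical processes indexed by Lipschitz functions*. arXiv:2406.04191, 2024.

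[6] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.

[7] F. Chazal, B. Fasy, F. Lecci, B. Michel, A. Rinaldo, and L. Wasserman. Robust topological inference: Distance to a measure and kernel distance. *Journal of Machine Learning Research*, 18(159):1–40, 2018.

[8] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *The Annals of Statistics*, 42:1564–1597, 2014.

[9] M. Csörgő and P. Révész. An invariance principle for N.N. empirical density functions. In *Nonparametric Statistical Inference*, Colloquia Mathematica Societatis János Bolyai 32. North-Holland, Amsterdam, 1982.

[10] L.P. Devroye and T.J. Wagner. The strong uniform consistency of nearest neighbor density estimates. *The Annals of Statistics*, 5:536–540, 1977.

[11] R.M. Dudley. *Real Analysis and Probability*. Cambridge University Press, Cambridge, 2002.

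[12] V.A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory of Probability and its Applications*, 14:153–158, 1969.

[13] P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23:103–111, 1970.

[14] S.N. Ethier and T.G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, New York, 1986.

[15] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, Cambridge, 2016.

[16] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *The Annals of Probability*, 33:1060–1077, 2005.

[17] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV'-s, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 32:111–131, 1975.

[18] Y.P. Mack. Rate of strong uniform convergence of k-NN density estimates. *Journal of Statistical Planning and Inference*, 8:185–192, 1983.

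[19] D.S. Moore and J.W. Yackel. Large sample properties of nearest neighbor density function estimators. In *Statistical Decision Theory and Related Topics. II*, pages 269–279. Academic Press, New York, 1977.

[20] E. Rio. Local invariance principles and their application to density estimation. *Probability Theory and Related Fields*, 98:21–45, 1994.

[21] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *The Annals of Statistics*, 23:1779–1801, 1995.

[22] P. Zhao and L. Lai. *Analysis of KNN density estimation*. arXiv:2010.00438, 2020.
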